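# Positivity and Smoothness of Maximum Entropy Restorations of Periodic Images of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a blur is not injective, maximum entropy deconvolution recovers the image of largest entropy that explains the exact data. In the periodic two-dimensional model, and for strictly positive images of bounded variation, we determine all blurs for which this restoration preserves positivity, continuity and $C^k$-smoothness. The transmitted frequencies must form a set in the coset ring of $\mathbb Z^2$ and satisfy one further arithmetic condition. Rectangular masks parallel to the axes always qualify, while a compactly supported radial mask qualifies only if it is injective.

**Key words:** Image restoration, maximum entropy method, non-injective blur, $I$-projection, coset ring, idempotent measure.

## 1 Motivation

A blur may destroy part of an image for good. Let $\Omega=\mathbb R^2/\mathbb Z^2$ be the unit square with periodic boundary conditions, and let $q\in L^\infty(\Omega)$ be a real point-spread-function with $\int q\neq0$. The blurred image $q*\bar u$ determines exactly those Fourier coefficients of $\bar u$ which belong to the *spectrum*

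$$\Lambda=\{\xi\in\mathbb Z^2:\hat q(\xi)\ne0\}.$$

This set is symmetric and contains $0$, and every such set is the spectrum of some smooth positive $q$.

Noll [8] restores $\bar u$ by minimizing $\mathcal I(w)=\int w\log w\,dx$ subject to a tolerance on the misfit at the nodes of a grid. Suppose that mesh and root mean square tolerance tend to zero while $\bar u$ remains feasible. The compactness argument of Borwein and Lewis [1] then shows that the restorations converge in $L^1$ to the solution $\Pi\bar u$ of

$$(P)\qquad\begin{array}{ll}\text{minimize}&\mathcal I(w)=\int_\Omega w\log w\,dx\\ \text{subject to}& w\ge0,\quad q*w=q*\bar u.\end{array}$$

Thus $\Pi\bar u$ is what the method delivers from perfect data.

Proposition 4.3 of [8] asserts, for every continuous $q$, that this limit is continuous and strictly positive if $\bar u$ is, and of class $C^k$ if $\bar u$ is. The argument takes the null space of the blur to be finite dimensional and the constraint $w\ge0$ to be inactive. Neither is automatic. In Section 6 we exhibit a blur which loses just two frequencies, and a positive analytic image whose restoration contains a black line. This raises the question: *for which blurs is the assertion true?*

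We answer it for images of bounded variation. Recall that the *coset ring* of $\mathbb Z^2$ is the family of sets generated by the cosets of subgroups under finite unions and complements. Theorem 5.3 shows that the assertion holds for all such images if and only if $\Lambda$ belongs to the coset ring and satisfies

$$(\star)\qquad\begin{array}{l}\text{if }\theta\ne0\text{ and }\Lambda\text{ contains all but finitely many points}\\ \text{of both }\mathbb Z\theta\text{ and }\gamma+\mathbb Z\theta,\text{ then }\gamma\in\Lambda.\end{array}$$

The same conditions characterize Lipschitz stability of $\log\Pi$ in the uniform norm, on sets of images with bounded contrast and bounded variation.

General duality theory [6, 7] represents entropy minimizers by generalized multipliers, but does not supply pointwise bounds. The pointwise results we know for infinitely many constraints concern prescribed marginals. They give continuity [2], Lipschitz stability in $L^\infty$ [4], and stability in $C^k$ [3]. These papers allow a general reference kernel, but in Fourier terms their constraint set is the union of the coordinate axes. For arbitrary translation invariant subspaces of $L^p$ on the circle, Shapiro [10] studied the regularity of nearest points and found that smoothness is in general lost.

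If $\mathcal I$ is replaced by $\int w^2$ and the sign constraint is dropped, $\Pi$ becomes a Fourier projection. The coset ring alone then gives the answer, by theorems of Cohen [5] and Wojciechowski [11]. Condition $(\star)$ has no counterpart in that linear theory, and we know of no earlier classification for the entropy.

We borrow the inverse function approach from [4], the comparison of a minimizer with its translates from [10], and the averaging of projections from [9].

## 2 Duality

By an *image* we mean a function $u>0$ with $\log u\in L^\infty(\Omega)$. No normalization is needed, since $0\in\Lambda$ fixes the mass in $(P)$. The minimizer $\Pi u$ exists and is unique, because $\mathcal I$ is strictly convex with weakly compact level sets in $L^1$ [1]. Hence $\Pi$ commutes with the translations $\tau_tu=u(\cdot+t)$.

Let $e_\xi(x)=e^{2\pi i\xi\cdot x}$. Let $L^p_\Lambda$ be the space of real $L^p$ functions whose Fourier coefficients vanish off $\Lambda$, and let $P$ be the orthogonal projection onto $L^2_\Lambda$. We put

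$$\mathcal G=\{u\text{ an image}:\ \Pi u\text{ is an image}\},\qquad \mathcal U_B=\{u:\ \|\log u\|_\infty\le B,\ |Du|(\Omega)\le B\},$$

where $|Du|(\Omega)$ is the total variation.

**Lemma 2.1** *Let $u$ be an image and $\phi\in L^\infty$. Then $\Pi u=e^\phi$ if and only if*

$$P\phi=\phi,\qquad Pe^\phi=Pu.\tag{2.1}$$

**Proof.** Assume (2.1), and let $w$ be feasible. Approximating $1+\phi$ by its Fejér means gives $\int(w-e^\phi)(1+\phi)=0$, so $\mathcal I(w)\ge\mathcal I(e^\phi)$ by convexity. Conversely, if $e^\phi$ is optimal, then $e^\phi+s\,\mathrm{Re}(ce_\xi)$ is feasible for $\xi\notin\Lambda$, $c\in\mathbb C$ and small $|s|$. Differentiation at $s=0$ gives $\hat\phi(\xi)=0$. □

Consequently, for $u,u'\in\mathcal G$ with $\phi=\log\Pi u$ and $\phi'=\log\Pi u'$,

$$\int(e^\phi-e^{\phi'})(\phi-\phi')=\int(u-u')(\phi-\phi').\tag{2.2}$$

In particular,

$$\|\phi-\phi'\|_2\le e^N\|u-u'\|_2\qquad\text{if }|\phi|,|\phi'|\le N.\tag{2.3}$$

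We shall use two results from harmonic analysis.

* **(C)** If $\|Pf\|_\infty\le C\|f\|_\infty$ for all trigonometric polynomials, then $\Lambda$ is in the coset ring. This is the idempotent theorem [5].
* **(W)** If $\|Pf\|_{C^1}\le C\|f\|_{C^1}$ for all trigonometric polynomials, then $\Lambda$ is in the coset ring [11].

Here $\|f\|_{C^1}=\|f\|_\infty+\|\nabla f\|_\infty$. Result (W) enters only in Proposition 5.1.

## 3 Linear Estimates

In this section $\Lambda$ belongs to the coset ring. We split $P$ into parts which act on finite orbits, on closed lines, and on the whole torus.

The function $1_\Lambda$ is a finite integer combination of indicators of cosets. Let $\omega_1,\dots,\omega_J$ be pairwise non-parallel primitive vectors giving the directions of the cosets of rank one. Choose $m\ge1$ so divisible that every subgroup of rank two occurring contains $H_0=m\mathbb Z^2$, and every one in direction $\omega_j$ contains $H_j=\mathbb Z\,m\omega_j$. Collecting terms gives

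$$1_\Lambda=a_0+a_1+\dots+a_J+a_*.$$

Here $a_j$ is $H_j$-periodic for $0\le j\le J$, and it is supported on finitely many cosets of $H_j$ for $j\ge1$. The function $a_*$ has finite support.

The function $a_0$ agrees with $1_\Lambda$ off finitely many lines. For $j\ge1$, the function $a_0+a_j$ agrees with $1_\Lambda$ at all but finitely many points of each coset of $H_j$. Therefore

$$a_0=1_{\Lambda_0},\qquad a_0+a_j=1_{\Lambda_j}\quad(j\ge1),$$

where each $\Lambda_j$ is symmetric and $H_j$-periodic.

**Lemma 3.1** *Assume $(\star)$, and let $0\le j\le J$. If $0\in\Lambda_j$, then $\Lambda_j\subset\Lambda$.*

**Proof.** Let $\gamma\in\Lambda_j$. For $j\ge1$ apply $(\star)$ with $\theta=m\omega_j$. For $j=0$ apply it with a nonzero $\theta\in H_0$ parallel to no $\omega_i$. □

Let $K_j=\{x:\xi\cdot x\in\mathbb Z\text{ for all }\xi\in H_j\}$, and let

$$A_jf(x)=\int_{K_j}f(x+t)\,dt,$$

with normalized Haar measure. The group $K_0$ has $m^2$ elements. For $j\ge1$, the group $K_j$ consists of $m$ parallel circles and contains $K_0$. We have $A_jA_0=A_j$, and $A_iA_jf=\int f$ for distinct $i,j\ge1$.

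Let $P_j$, $D_j$, $D_*$ be the operators with multipliers $1_{\Lambda_j}$, $a_j$, $a_*$. Then

$$D_jf(x)=\int_{K_j}p_j(t)f(x+t)\,dt\tag{3.1}$$

for a trigonometric polynomial $p_j$, and $|D_*f|\le C\|f\|_1$. In particular, $P$ is bounded on $L^\infty$.

Each $P_j$ is convolution with a real even measure on $K_j$. Thus $P_0=D_0$ acts on each orbit $x+K_0$ as a symmetric idempotent matrix, and for all $j$

$$A_j(f\,P_jg)=A_j(g\,P_jf),\qquad A_jP_j=1_{\Lambda_j}(0)\,A_j.\tag{3.2}$$

The remainders $R_j=P-P_j=D_*+\sum_{i\ge1,\,i\ne j}D_i$ satisfy

$$|R_jf|\le C\|f\|_1+C\sum_{i\ge1,\ i\ne j}A_i|f|\qquad(0\le j\le J).\tag{3.3}$$

Averaging over $K_j$ gives

$$A_j\big(|R_jf|^p\big)\le C\|f\|_p^p\qquad(j\ge1,\ p=1,2).\tag{3.4}$$

Pointwise relations are understood almost everywhere.

**Lemma 3.2** *Let $|\log w|\le N$. Then $T_w\psi=P(w\psi)$ is an isomorphism of $L^\infty_\Lambda$, and $\|T_w^{-1}\|\le C(N,\Lambda)$.*

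**Proof.** Let $f=T_w\psi$. From $\int w\psi^2=\int f\psi$ we get $\|\psi\|_2\le e^N\|f\|_\infty$. Since $\psi=P_j\psi+R_j\psi$, formula (3.2) gives

$$A_j(w\psi^2)=A_j(\psi g_j),\qquad g_j=f-R_j(w\psi)+wR_j\psi.$$

Hence $A_j(\psi^2)\le e^{2N}A_j(g_j^2)$.

For $j\ge1$, (3.4) now yields $A_j(\psi^2)\le C\|f\|_\infty^2$. Inserting this in (3.3) gives $|g_0|\le C\|f\|_\infty$, and so

$$\psi^2\le m^2A_0(\psi^2)\le C\|f\|_\infty^2.$$

The same bound holds for the weights $1-s+sw$, $0\le s\le1$. At $s=0$ the operator is the identity, so $T_w$ is onto by the method of continuity. □

**Proposition 3.3** *Let $\Lambda$ be in the coset ring. Then $\mathcal G$ is open in $L^\infty$, and $\log\Pi:\mathcal G\to L^\infty$ is a $C^\infty$ map. If $u\in\mathcal G\cap C^k$, $0\le k\le\infty$, then $\log\Pi u\in C^k$. Moreover,*

$$\|\log\Pi u-\log\Pi u'\|_\infty\le C(N,\Lambda)\,\|u-u'\|_\infty\tag{3.5}$$

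*whenever both logarithms are bounded by $N$.*

**Proof.** The map $\phi\mapsto Pe^\phi$ is smooth on $L^\infty_\Lambda$, with derivative $T_{e^\phi}$. Lemmas 2.1 and 3.2 and the inverse function theorem give the first assertion.

A bounded function $f$ is of class $C^k$ exactly when $t\mapsto\tau_tf$ is a $C^k$ map into $L^\infty$. Since $\Pi$ commutes with translations, the second assertion follows.

Finally, write $\phi,\phi'$ for the two logarithms. Then $T_w(\phi-\phi')=P(u-u')$ with $w=\int_0^1e^{s\phi+(1-s)\phi'}ds$, which proves (3.5). □

**Remark.** Since $1\in\mathcal G$, the coset ring condition already takes care of all images close to a given constant. Condition $(\star)$ is what allows us to reach arbitrary contrast.

## 4 Contrast Theorem

We now bound the contrast of the restoration in terms of the contrast and the variation of the true image.

**Theorem 4.1** *Let $\Lambda$ be in the coset ring and satisfy $(\star)$. Then $\mathcal U_B\subset\mathcal G$ for every $B$, and $\|\log\Pi u\|_\infty$ is bounded on $\mathcal U_B$.*

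**Proof.** It suffices to prove the bound on $\mathcal U_B\cap\mathcal G$. Indeed, for $u\in\mathcal U_B$ the images $u_s=1-s+su$, $0\le s\le1$, lie in $\mathcal U_B$. The set of $s$ with $u_s\in\mathcal G$ contains $0$ and is open. By the bound, (3.5) and Lemma 2.1, it is also closed.

So let $u\in\mathcal U_B\cap\mathcal G$, and put

$$v=\Pi u=e^\phi,\qquad N=\|\phi\|_\infty,\qquad U_j=A_jv.$$

Constants $c,C,C_1$ are positive and depend only on $B$ and $\Lambda$.

*Step 1. Basic inequalities.* For $|\log a|\le B$ and all real $s$ we have $(e^s-a)s\ge c|s|-C$. Since $\int(v-u)\phi=0$, it follows that $\|\phi\|_1\le C$. Also $\int v=\int u\le C$ and $P_jv=Pu-R_jv$. Thus (3.4) gives

$$A_j|R_j\phi|\le C,\qquad A_j|P_jv|\le C\qquad(j\ge1).\tag{4.1}$$

Now let $0\le j\le J$, and recall that $\phi=P_j\phi+R_j\phi$. If $0\in\Lambda_j$, then $H_j\subset\Lambda_j\subset\Lambda$ by Lemma 3.1. Hence $P_jv=P_ju$ and $U_j=A_ju$, and both are bounded by $C$. By (3.2),

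$$c\,A_j|\phi|-C\le A_j\big((v-u)\phi\big)=A_j\big((v-u)R_j\phi\big)\qquad(0\in\Lambda_j).\tag{4.2}$$

For every $j$, Jensen's inequality gives $A_j\phi_+\le\log(1+U_j)$ and

$$U_j\log U_j\le A_j(v\phi)=A_j(\phi\,P_jv)+A_j(v\,R_j\phi).\tag{4.3}$$

If $0\notin\Lambda_j$, then $A_j\phi=A_jR_j\phi$ by (3.2). Since $|\phi|=2\phi_+-\phi$,

$$A_j|\phi|\le2\log(1+U_j)+A_j|R_j\phi|\qquad(0\notin\Lambda_j).\tag{4.4}$$

Suppose first that $0\in\Lambda_0$. Then $v\le m^2U_0\le C$. Also $H_j\subset H_0\subset\Lambda$, so $0\in\Lambda_j$ for every $j$. From (4.1) and (4.2) we get $A_j|\phi|\le C$ for $j\ge1$. Then $|R_0\phi|\le C$ by (3.3), and (4.2) with $j=0$ gives $N\le C$.

From now on let $0\notin\Lambda_0$, so that $P_01=0$. Fix $\epsilon\in(0,1/m)$ and assume $N\ge N_0(\epsilon)$, where $N_0(\epsilon)\ge\epsilon^{-2}$ is chosen in Step 2. We shall derive $N\le C\epsilon N$ with $C$ independent of $\epsilon$. For small $\epsilon$ this is impossible, which proves $N<N_0(\epsilon)$.

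*Step 2. Few lines carry a large mass.* Apply (2.2) with $u'=\tau_tu$. We use

$$(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2,\qquad\|\tau_tu-u\|_1\le B|t|,$$

and obtain

$$\|\tau_t\sqrt v-\sqrt v\|_2^2\le CN|t|.$$

By the triangle inequality in $L^2(K_j)$, the same bound holds for $\sqrt{U_j}$.

For $j\ge1$ write $\sqrt{U_j}(x)=g(m\omega_j\cdot x)$, with $g$ defined on the circle. Then $\|g\|_2\le C$ and $\|g(\cdot+s)-g\|_2^2\le CN|s|$. Hence $\|g\|_{H^r}^2\le C_rN$ for all $r<1/2$. The one-dimensional Sobolev embedding gives $\|U_j\|_p\le C_pN$ for every $p<\infty$.

Take $p=3/\epsilon^2$. By Markov's inequality, the sets $E_j=\{U_j>e^{\epsilon^2N}\}$ satisfy

$$|E_j|\le(C_pN)^pe^{-3N}\le e^{-2N}\qquad(j\ge1),\tag{4.5}$$

provided $N_0(\epsilon)$ is large enough.

*Step 3. A one-sided bound.* Let $\mathcal Q$ be the set of probability vectors $\pi$ on $K_0$ with $P_0\pi=0$. For $\pi\in\mathcal Q$ write $f^\pi(x)=\sum_{t\in K_0}\pi_tf(x+t)$, so that $(P_0f)^\pi=0$.

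Fix $i\ge1$. The function $z=(D_i\phi)^\pi$ equals $\phi^\pi-(R_i\phi)^\pi$, and therefore

$$A_iz_+\le\log(1+U_i)+C.$$

By (3.1), $|z|\le CN$, and $z$ is Lipschitz with constant $CN$ along the circles of each orbit $x+K_i$. Averaging over an arc of Haar measure $\epsilon$ through $x$ gives

$$z\le C\epsilon N+\epsilon^{-1}A_iz_+.$$

Since $\epsilon^2N\ge1$, this shows $z\le C\epsilon N$ off $E_i$. Summing over $i\neq j$ and using $|D_*\phi|\le C$, we find for $j\ge1$

$$(R_j\phi)^\pi\le\beta_j:=CN\Big(\epsilon+\sum_{i\ge1,\ i\ne j}1_{E_i}\Big).\tag{4.6}$$

As $\mathcal Q$ is a polytope, (4.6) holds for all $\pi\in\mathcal Q$ outside a single null set.

*Step 4. Testing against $v$.* Let $b(x)=\max_{t\in K_0}|P_0v(x+t)|$. On each orbit $x+K_0$, the vector $v'=v-P_0v+b$ is positive and is annihilated by $P_0$. It is therefore a multiple of an element of $\mathcal Q$. Moreover $A_0v'=U_0+b\le CU_0$ and $|v-v'|\le2b$. So (4.6) implies, for $j\ge1$,

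$$A_0(v\,R_j\phi)\le C\beta_jU_0+2b\,A_0|R_j\phi|.$$

We apply $A_j$ to this inequality. For $i\ne j$ we have $A_j1_{E_i}=|E_i|$, because $E_i$ is $K_i$-invariant. Together with $U_0\le e^N$ and (4.5), this gives

$$A_j(\beta_jU_0)\le C\epsilon NU_j+C.$$

Next, $P_0v=P_jv-D_jv$ gives $b\le CA_0|P_jv|+CU_j$. Using (4.1) and $\epsilon N\ge1$, we arrive at

$$A_j(v\,R_j\phi)\le C+C\epsilon NU_j+CA_j\big(A_0|P_jv|\cdot A_0|R_j\phi|\big).\tag{4.7}$$

*Step 5. Bounds on lines.* We claim that

$$A_j|\phi|+\log(1+U_j)\le C\epsilon N\qquad(j\ge1).\tag{4.8}$$

If $0\in\Lambda_j$, then $U_j$ and $|P_jv|$ are at most $C$. By (4.1), the right side of (4.7) is at most $C\epsilon N$, and (4.8) follows from (4.2).

If $0\notin\Lambda_j$, use $|R_j\phi|\le CN$ and (4.1) in (4.7) and (4.3). This gives

$$U_j\log U_j\le CN+C\epsilon NU_j.$$

Where $U_j\ge1/\epsilon$, division by $U_j$ yields $\log U_j\le C\epsilon N$. Elsewhere $\log(1+U_j)\le1/\epsilon\le\epsilon N$. Now (4.4) proves (4.8).

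*Step 6. Bounds at points.* From (4.8) and (3.3) we get

$$|R_0\phi|\le C\epsilon N,\qquad|P_0v|=|Pu-R_0v|\le Ce^{C_1\epsilon N}.$$

Thus (4.3) with $j=0$ gives

$$U_0\log U_0\le CNe^{C_1\epsilon N}+C\epsilon NU_0.$$

Distinguishing whether or not $U_0\ge\epsilon^{-1}e^{C_1\epsilon N}$, we obtain $\log(1+U_0)\le C\epsilon N$ as before. By (4.4), $A_0|\phi|\le C\epsilon N$. Since $|\phi|\le m^2A_0|\phi|$, we have reached $N\le C\epsilon N$. □

## 5 Characterization

It remains to show that both conditions on $\Lambda$ are needed. Outside the coset ring the failure is generic, and it occurs arbitrarily close to the constant image.

**Proposition 5.1** *If $\Lambda$ is not in the coset ring, then the images $u\in C^1$ with $\log\Pi u\in C^1$ form a set of the first category in $C^1(\Omega)$.*

**Proof.** Suppose the set is of the second category. Then, for some $n$, the images $u\in C^1$ with $\|\log\Pi u\|_{C^1}\le n$ are dense in an open ball $\mathcal B$ of positive $C^1$ functions. By the Arzelà–Ascoli theorem and Lemma 2.1, $\|\log\Pi u\|_{W^{1,\infty}}\le n$ throughout $\mathcal B$.

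Fix $u_0\in\mathcal B$ with $w=\Pi u_0\in C^1$. We claim that

$$\|\psi\|_{C^1}\le C\|w\psi+g\|_{C^1}\qquad\text{for all }\psi,g\in C^1\text{ with }P\psi=\psi,\ Pg=0.\tag{5.1}$$

Otherwise there are such pairs with $\|\psi_i\|_{C^1}=2n+1$ and $f_i=w\psi_i+g_i\to0$ in $C^1$. Then $\int w\psi_i^2=\int f_i\psi_i\to0$. The $\psi_i$ are uniformly Lipschitz, so they tend to $0$ uniformly. Hence $e^{\psi_i}-1-\psi_i\to0$ in $C^1$, and

$$u_i:=u_0+f_i+w(e^{\psi_i}-1-\psi_i)=we^{\psi_i}+(u_0-w)+g_i$$

lies in $\mathcal B$ for large $i$. By Lemma 2.1, $\log\Pi u_i=\log w+\psi_i$. This function has norm at least $n+1$, a contradiction which proves (5.1).

Inequality (5.1) survives small $C^1$ perturbations of $w$, so we may assume that $w$ is smooth and positive. For smooth $f$, let $Wf$ be the orthogonal projection of $f$ onto $L^2_\Lambda$ in $L^2(w\,dx)$. With inverses taken on $L^2_\Lambda$,

$$\tau_tWf=T_{\tau_tw}^{-1}P\,\tau_t(wf).$$

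The right side is a smooth $L^2$-valued function of $t$, so $Wf$ is smooth. Now (5.1), with $\psi=Wf$ and $g=w(f-Wf)$, gives $\|Wf\|_{C^1}\le C\|f\|_{C^1}$.

Testing on characters shows that $Pf=\int_\Omega\tau_{-t}W\tau_tf\,dt$ for trigonometric polynomials $f$. Thus $P$ is bounded in the $C^1$ norm, and (W) puts $\Lambda$ in the coset ring, contrary to assumption. □

When $(\star)$ fails, the restoration can be ruined by darkening the image near finitely many parallel lines.

**Proposition 5.2** *If $\Lambda$ is in the coset ring and violates $(\star)$, there is a continuous image $u$ of bounded variation with $\log\Pi u\notin L^\infty$.*

**Proof.** Let $\theta,\gamma$ violate $(\star)$. Let $K=\{x:\theta\cdot x\in\mathbb Z\}$, and let $\nu\ge0$ be the Haar measure of $K$ multiplied by $2+e_\gamma+e_{-\gamma}$. Then

$$\hat\nu=2\cdot1_{\mathbb Z\theta}+1_{\gamma+\mathbb Z\theta}+1_{-\gamma+\mathbb Z\theta}.$$

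Hence $\sigma=\sum_{\xi\notin\Lambda}\hat\nu(\xi)e_\xi$ is a real trigonometric polynomial. It is nonzero because $\gamma\notin\Lambda$.

For continuous $f$ with $Pf=0$, Fejér approximation gives $\int f\,d\nu=\int f\sigma$. If $u\in\mathcal G$ is continuous, then so is $\Pi u$, by Proposition 3.3. Taking $f=\Pi u-u$ gives

$$0<\int\Pi u\,d\nu=\int u\,d\nu+\Phi(u),\qquad\Phi(u):=\int(\Pi u-u)\,\sigma.\tag{5.2}$$

For an image $u$, let $\rho(u)$ be the supremum of those $r\in[0,1]$ for which $\|\log\Pi u'\|_\infty$ is bounded on the set $\{u':\|\log u'-\log u\|_\infty<r\}$. Then $\rho$ is a $1$-Lipschitz function of $\log u\in L^\infty$. By Proposition 3.3, it is positive on $\mathcal G$.

For $0<\delta\le1/2$ put

$$\chi_\delta(x)=\max\{0,\ 1-\operatorname{dist}(\theta\cdot x,\mathbb Z)/\delta\}.$$

This function equals $1$ on $K$, and its total variation is $2|\theta|$ for every $\delta$.

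Start with the image $u_0=1+s\sigma$, where $s>0$ is small. Then $\Pi u_0=1$, and $\Phi(u_0)=-s\|\sigma\|_2^2=:-2\kappa$. Given a continuous $u_n\in\mathcal G$ with $\Phi(u_n)<-\kappa$, set

$$\eta_n=\rho(u_n)/2,\qquad u_{n+1}=u_n\exp(-\eta_n\chi_{\delta_n}).$$

The function $\log\Pi u_{n+1}$ is bounded independently of $\delta_n$, and $u_{n+1}\to u_n$ in $L^2$ as $\delta_n\to0$. By (2.3) we can choose $\delta_n$ so small that $\Phi(u_{n+1})<-\kappa$.

Now (5.2) gives

$$\kappa<\int u_n\,d\nu=e^{-(\eta_0+\dots+\eta_{n-1})}\int u_0\,d\nu,$$

so $\sum\eta_n<\infty$. Therefore $\log u_n$ converges uniformly and in $W^{1,1}$, and $u=\lim u_n$ is a continuous image of bounded variation. Since $\rho(u)=\lim2\eta_n=0$, we have $u\notin\mathcal G$. □

**Theorem 5.3** *Let $q\in L^\infty(\Omega)$ be real with $\int q\ne0$, and let $\Lambda$ be its spectrum. The following are equivalent.*

*(a) For every continuous image $u$ of bounded variation, $\Pi u$ is continuous and strictly positive, and it is of class $C^k$ whenever $u$ is $(1\le k\le\infty)$.*

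*(b) For every $B$ we have $\mathcal U_B\subset\mathcal G$, and there is $C_B$ such that*

$$\|\log\Pi u-\log\Pi u'\|_\infty\le C_B\|u-u'\|_\infty\qquad(u,u'\in\mathcal U_B).$$

*(c) $\Lambda$ belongs to the coset ring of $\mathbb Z^2$ and satisfies $(\star)$.*

**Proof.** Theorem 4.1 and Proposition 3.3 show that (c) implies (a) and (b). Baire's theorem and Propositions 5.1 and 5.2 show that (a) implies (c).

Assume (b), and let $f$ be a real trigonometric polynomial. For small $s>0$ we have $1+sf\in\mathcal U_1$. Comparison with $u'=1$ shows that $\phi_s=\log\Pi(1+sf)$ satisfies $\|\phi_s\|_\infty\le Cs\|f\|_\infty$, with $C$ independent of $f$. By (2.1),

$$sPf=\phi_s+P(e^{\phi_s}-1-\phi_s),$$

and the last term is $O(s^2)$ in $L^2$. So $\phi_s/s\to Pf$ in $L^2$, and $\|Pf\|_\infty\le C\|f\|_\infty$. By (C), $\Lambda$ is in the coset ring. Proposition 5.2 then gives $(\star)$. □

**Remark 1.** Every finite union of cosets satisfies $(\star)$. Indeed, a coset meets $\gamma+\mathbb Z\theta$ in at most one point or in a two-sided arithmetic progression. A finite union of such progressions is periodic, so it cannot omit a nonempty finite set.

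There are other admissible spectra. An example is $\{0\}\cup\{\xi:\xi_1\text{ odd}\}$ with the two points $\pm(1,0)$ removed. Here $(\star)$ holds vacuously.

**Remark 2.** In Theorem 4.1, bounded variation was used only to prove (4.5). If $0\in\Lambda_j$ for all $j\ge1$, then $U_j\le C$ and the sets $E_j$ are empty for large $N$. In that case (c) implies (a) and (b) with no assumption on the variation. This covers finite unions of lines through the origin, that is, periodic tomography from finitely many rational directions. We do not know whether bounded variation can be dropped in general, and we make no claim in dimension three or higher.

## 6 Practical Aspects

We apply the criterion to the two kinds of masks mentioned in [8], uniform masks and pillbox or ring masks. Kernels on $\mathbb R^2$ are identified with their periodizations, and $q^+(x)=q(-x)$.

**Corollary 6.1** *Let $q$ be the uniform mask on a rectangle parallel to the axes, with sides $\alpha_1,\alpha_2\in(0,1)$. Then (a) and (b) hold. If the sides are rational and $u\in C^2$ is an image, then $\log\Pi u=q^+*w$ for some $w\in L^2(\Omega)$.*

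**Proof.** We have

$$|\hat q(\xi)|=\prod_{i=1}^2\Big|\frac{\sin\pi\alpha_i\xi_i}{\pi\alpha_i\xi_i}\Big|.$$

So $\Lambda$ is a product of two sets, each equal to $\mathbb Z$ or of the form $\{0\}\cup(\mathbb Z\setminus d\mathbb Z)$. It is a finite union of cosets, and Remark 1 applies.

For rational sides, $|\hat q(\xi)|\ge c(1+|\xi|^2)^{-1}$ on $\Lambda$. Since $\log\Pi u\in C^2\cap L^2_\Lambda$, dividing its Fourier coefficients by those of $q^+$ gives a square summable sequence. □

For rational sides the null space of this blur is infinite dimensional. Nevertheless, for every normalized image $\bar u\in C^3$, the limit $\Pi\bar u$ has the positivity, the smoothness and the representation which Theorem 5.1 of [8] requires of the true image.

**Corollary 6.2** *If $\mathbb Z^2\setminus\Lambda$ is nonempty and has density zero, then (a) and (b) fail. In particular, a compactly supported radial mask satisfies (a) and (b) if and only if it is injective.*

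**Proof.** Suppose that (c) holds and that $\mathbb Z^2\setminus\Lambda$ has density zero. Then $\Lambda_0=\mathbb Z^2$, and Lemma 3.1 gives $\Lambda=\mathbb Z^2$.

For a compactly supported radial mask, $\hat q(\xi)=f(|\xi|)$, where $f$ is entire of exponential type and $f(0)\ne0$. By Jensen's formula, $f$ has $O(R)$ zeros in $[0,R]$. By the divisor bound, each circle about the origin of radius at most $R$ carries $o(R)$ lattice points. So $\mathbb Z^2\setminus\Lambda$ has density zero. If the mask is injective, $\Pi$ is the identity. □

A pillbox of radius $r$ is non-injective exactly when the Bessel function $J_1$ vanishes at $2\pi r|\xi|$ for some $\xi\in\mathbb Z^2\setminus\{0\}$. These radii form a countable dense set.

We close with the example announced in Section 1. Let $\Lambda=\mathbb Z^2\setminus\{\pm(1,0)\}$, write $s=2\pi x_1$, and put

$$v=(1-\cos s)\,e^{2\cos s},\qquad\bar u=v+\tfrac14\cos s.$$

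Where $\cos s\le0$ we have $v\ge2e^{-2}>1/4$. Hence $\bar u$ is strictly positive and real analytic. The expansion

$$\log v=-\log2-2\sum_{n\ge2}\frac{\cos ns}{n}$$

shows that $\int(w-v)(1+\log v)=0$ for every feasible $w=v+a\cos s+b\sin s$. By convexity, $\Pi\bar u=v$. The restoration from exact data therefore vanishes on the whole line $x_1=0$, where the true image equals $1/4$.
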